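\documentclass[12pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\Prob}{\mathrm{Prob}}
\newcommand{\Nx}{\mathcal{N}_x}
\newcommand{\cs}{c_\star}
\DeclareMathOperator{\sgn}{sgn}

\title{Large deviations of the shifted index number,\\ one eigenvalue at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of P\'erez Castillo's formula for the rate function $\Psi(c,x)$ of the fraction $c$ of eigenvalues of the Gaussian ensemble lying to the left of $x$, for any fixed Dyson index $\beta>0$ and any fixed real $x$. The proof compares the probabilities of having $k$ and $k+1$ such eigenvalues by moving a single eigenvalue across $x$. This one estimate yields the large deviations of: (i) the shifted index number; (ii) the bulk eigenvalues; (iii) the extreme eigenvalues, on both sides of their typical value. We use no large deviation principle for the spectral measure, no variational problem and no asymptotics of the partition function.
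\end{abstract}

\section{Introduction}

How unlikely is it that a large Gaussian matrix has an atypical number of eigenvalues below a given level $x$? For $x=0$ this is the index problem, treated with the Coulomb fluid method in \cite{MNSV}. P\'erez Castillo \cite{PCa,PC} let the level vary and found an explicit rate function $\Psi(c,x)$ which also governs the ordered eigenvalues. In particular, it contains both tails of the smallest eigenvalue of an $N\times N$ matrix, although one has speed $N^2$ \cite{DM} and the other speed $N$ \cite{BDG,MV}. These derivations of $\Psi$, like the one for intervals in \cite{MMSV}, evaluate a functional integral formally at a saddle point.

The standard way to make them rigorous has several stages. One starts from the large deviation principle for the spectral measure \cite{BG} and passes to the eigenvalue count, which is a discontinuous functional. This gives a rate function in variational form (see \cite{AM} for bounded sets). One must then solve the constrained equilibrium problem, and treat the tail of speed $N$ by a separate argument \cite{BDG}. For $\beta=2$ and $x$ in the bulk, Charlier and Dea\~no \cite{CD} solved the equilibrium problem and obtained the exponential asymptotics of the generating function of the count by Riemann--Hilbert analysis.

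Here we avoid these stages by estimating the \emph{ratio} of the probabilities of having $k$ and $k+1$ eigenvalues to the left of $x$. This ratio is an average of a quotient of two one-dimensional integrals, and so is its inverse. Hence lower bounds on averages suffice, and for those we only need to understand a set of configurations of conditional probability one half. An integration by parts supplies such a set. The resulting estimate is uniform in $k$. Its first instance is the tail of speed $N$, and its sum over $k$ is $\Psi$.

The tools are classical. The integration by parts is the loop equation \cite{Joh}, with a vector field vanishing at the barrier, as is usual for hard edges and critical measures \cite{BoG,MFR}. Writing the density as the square root of a negative part follows \cite{DKM}. Integrating out one particle is Widom's insertion method \cite{Wid}, used for the extreme eigenvalue in \cite{BDG}, and comparing two ensembles in both directions is familiar from free energy computations \cite{Ben}. The cubic below and the expression of $\partial_c\Psi$ as a Lagrange multiplier are due to \cite{PCa,PC} (see also \cite{CFV}), and we derive both anew. Our contribution is to combine these ideas into a short complete proof. We have not found the uniform estimates \eqref{eq:ratio} and \eqref{eq:allk} in the literature.

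The paper is arranged as follows: Sect.~\ref{sec:md} fixes the notation and states the theorem; Sect.~\ref{sec:cf} proves the ratio estimate and evaluates the rate function; Sect.~\ref{sec:tail} sums the estimate; Sect.~\ref{sec:ext} treats the extreme eigenvalues; Sect.~\ref{sec:bulk} expands $\Psi$ near its zero in the bulk; and Sect.~\ref{sec:sum} concludes. The reduction to elliptic integrals, which the proof does not use, is in the appendix.

\section{Model definitions and main result}
\label{sec:md}

Throughout, $\beta>0$ and $x\in\mathbb R$ are fixed, and constants and error terms may depend on them. The rescaled eigenvalues have joint density
\[
P(\lambda_1,\dots,\lambda_N)=\frac1{Z_N}\,e^{-\frac{\beta N}{2}\sum_i\lambda_i^2}\prod_{i<j}|\lambda_i-\lambda_j|^\beta ,
\]
and $\lambda_{(1)}\le\dots\le\lambda_{(N)}$ are their ordered values. The shifted index number (SIN) is $\Nx=\#\{i:\lambda_i\le x\}$, and we put $p_k=\Prob[\Nx=k]$. For real $\alpha$ we define
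\begin{gather*}
P_3(z)=(z^2-2)(z-x)-2\alpha,\qquad
Q_\alpha(z)=\frac{P_3(z)}{z-x}=z^2-2-\frac{2\alpha}{z-x},\\
\rho_\alpha(t)=\frac1\pi\sqrt{(-Q_\alpha(t))_+}\,,
\end{gather*}
where $u_+=\max(u,0)$. Thus $\rho_0$ is the semicircle law on $[-\sqrt2,\sqrt2]$. We write $\cs=\cs(x)=\int_{-\infty}^x\rho_0$.

\begin{theorem}
Fix $\beta>0$ and $x\in\mathbb R$. For each $c\in[0,1]$ there is exactly one real $\alpha=\alpha(c)$ such that
\begin{equation}
\int_{-\infty}^x\rho_\alpha=c,\qquad \int_x^\infty\rho_\alpha=1-c ,
\label{eq:mass}
\end{equation}
and for this $\alpha$ the roots $\lambda_-\le\lambda_0\le\lambda_+$ of $P_3$ are real. Define, with oriented integrals,
\[
A(c)=\int_x^{\lambda_0}\sqrt{Q_\alpha(t)}\,dt,\qquad \Psi(c,x)=\int_{\cs}^cA(c')\,dc' .
\]
Then the following hold, with limits taken as $N\to\infty$.

\smallskip\noindent{\rm (a)} Uniformly in $0\le k<N$ and in $0\le k\le N$, respectively,
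\begin{align}
\log(p_k/p_{k+1})&=\beta N\,[A(k/N)+o(1)],\label{eq:ratio}\\
\log p_k&=-\beta N^2\,[\Psi(k/N,x)+o(1)].\label{eq:ldp}
\end{align}
If $k/N\to c$, the empirical spectral measure conditioned on $\Nx=k$ converges weakly, in probability, to $\rho_{\alpha(c)}$.

\smallskip\noindent{\rm (b)} The rate function is given by
\begin{equation}
\begin{split}
2\Psi(c,x)={}&\frac12\Big(\frac12+\alpha x\Big)+\frac{\lambda_+^2}{2}-\log\lambda_+
+\int_{\lambda_+}^\infty\Big(t-\sqrt{Q_\alpha(t)}-\frac1t\Big)dt\\
&+cA(c)-\frac{3+2\log2}{4}.
\end{split}
\label{eq:closed}
\end{equation}

\smallskip\noindent{\rm (c)} If $1\le k\le N$ and $k/N\to c$, then
\begin{align*}
\log\Prob[\lambda_{(k)}\le x]&=-\beta N^2[\Psi(c,x)+o(1)]\quad\text{when }c\ge\cs,\\
\log\Prob[\lambda_{(k)}>x]&=-\beta N^2[\Psi(c,x)+o(1)]\quad\text{when }c\le\cs.
\end{align*}

\smallskip\noindent{\rm (d)} If $x<-\sqrt2$, then uniformly in $1\le k\le N$
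\begin{equation}
\log\Prob[\lambda_{(k)}\le x]=-\beta N^2\,\Psi(k/N,x)\,(1+o(1)),
\label{eq:allk}
\end{equation}
and $\log\Prob[\lambda_{(1)}\le x]=-\beta N[\Psi_-(x)+o(1)]$, where
\[
\Psi_-(x)=\lim_{c\downarrow0}\frac{\Psi(c,x)}c=\frac12\Big[\log2-x\sqrt{x^2-2}-2\log\big(\sqrt{x^2-2}-x\big)\Big].
\]
If $x>-\sqrt2$, then $\log\Prob[\lambda_{(1)}>x]=-\beta N^2[\Psi_+(x)+o(1)]$, where, with $R=\sqrt{x^2+6}$,
\[
\Psi_+(x)=\Psi(0,x)=\frac{36x^2-x^4+(x^3+15x)R}{108}+\frac{\log18-2\log(R-x)}4 .
\]
\end{theorem}

Formula \eqref{eq:closed} is equation (15) of \cite{PC}, where $t-\sqrt{Q_\alpha(t)}$ is denoted $S_-(t)$. The statements for the largest eigenvalues follow by the reflection $\lambda_i\to-\lambda_i$.

\section{Coulomb fluid approach at finite $N$}
\label{sec:cf}

Let $D_k=\{\lambda_1,\dots,\lambda_k<x<\lambda_{k+1},\dots,\lambda_N\}$ and let $\av{\cdot}_k$ be the average conditioned on $D_k$. For symmetric observables this is the same as conditioning on $\Nx=k$, and $p_k=\binom Nk\Prob[D_k]$. We write
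\[
\mu_N=\frac1N\sum_i\delta_{\lambda_i},\qquad m_j=\int t^j\,d\mu_N(t),\qquad S_N(z)=\int\frac{d\mu_N(t)}{z-t}.
\]

\subsection{Deriving the equation for the resolvent}

We first show that $S_N$ nearly solves $(z-S)^2=Q_\alpha$, with $\alpha$ equal to the centre of mass $m_1$. Put
\[
L_N(z)=(z-S_N(z))^2-Q_{m_1}(z),\qquad X_N=m_2+N^2\int_0^1|L_N(u+\mathrm i)|^2du .
\]

\begin{lemma}\label{lem:loop}
There is a constant $C_0$ such that $\av{X_N}_k\le C_0$ for all $N$ and $0\le k\le N$.
\end{lemma}

\begin{proof}
Let $\kappa=\frac12-\frac1\beta$. For smooth $v$, differentiation gives $\sum_i\partial_i[v(\lambda_i)P]=-\beta N^2GP$, where
\[
G=\int tv(t)\,d\mu_N(t)-\frac12\iint\frac{v(s)-v(t)}{s-t}\,d\mu_N(s)\,d\mu_N(t)+\frac\kappa N\int v'\,d\mu_N
\]
and the quotient means $v'(t)$ on the diagonal. Since $\beta>0$, $P$ is absolutely continuous in each variable. If $v(x)=0$, integration by parts on $D_k$ therefore leaves no boundary term, and
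\[
\beta N^2\av{fG}_k=\Big\langle\sum_iv(\lambda_i)\,\partial_if\Big\rangle_k
\]
for smooth $f$ and $v$ which, with their first derivatives, grow at most polynomially.

Take $v(t)=t-x$ and $f=1$. Then $\av{m_2-xm_1}_k=\frac12-\frac\kappa N$. As $xm_1\le\frac12(x^2+m_2)$, this bounds $\av{m_2}_k$.

Now take $v(t)=(t-x)/(z-t)$, with $z\in\mathrm i+[0,1]$, and $f=\overline G$. The functions $v$, $v'$, $v''$ and $(tv)'$ are bounded, so $\partial_iG=O(1/N)$ and hence $\av{|G|^2}_k=O(N^{-2})$. For this $v$,
\[
\frac{v(s)-v(t)}{s-t}=\frac{z-x}{(z-s)(z-t)},\qquad \int tv\,d\mu_N=(z-x)(zS_N-1)-m_1 ,
\]
so that $G=-\frac12(z-x)L_N(z)+O(1/N)$. All bounds are uniform in $z$ and $k$, and $|z-x|\ge1$.
\end{proof}

\subsection{Solving the equation. The constrained spectral density}

Call a deterministic sequence of configurations, of sizes $N$ tending to infinity, \emph{$c$-regular} if $X_N$ stays bounded and $\Nx/N\to c$. By Lemma~\ref{lem:loop}, such sequences exist for every $c\in[0,1]$.

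\begin{lemma}\label{lem:dens}
Equations \eqref{eq:mass} have a unique solution $\alpha(c)$. It is continuous and strictly decreasing on $[0,1]$, and $\alpha(\cs)=0$. Along any $c$-regular sequence $\mu_N\to\rho_{\alpha(c)}$ weakly, and the resolvent $S$ of this density satisfies
\begin{equation}
(z-S(z))^2=Q_{\alpha(c)}(z).
\label{eq:res}
\end{equation}
\end{lemma}

\begin{proof}
Increasing $\alpha$ lowers $\rho_\alpha$ to the left of $x$ and raises it to the right, strictly wherever $\rho_\alpha>0$. So \eqref{eq:mass} has at most one solution, and a larger $c$ requires a smaller $\alpha$.

Along a $c$-regular sequence $m_2$ is bounded. Hence every subsequence has a further one along which $\mu_N$ tends to a probability measure $\mu$ and $m_1$ tends to a number $\alpha$. The bound on $X_N$ shows that the resolvent of $\mu$ satisfies $(z-S)^2=Q_\alpha$ on $\mathrm i+[0,1]$, and thus in the upper half-plane. There $\operatorname{Im}(z-S)>0$, so for $z=t+\mathrm i\epsilon$ with $t\neq x$,
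\[
\operatorname{Im}(z-S(z))=\sqrt{\tfrac12\big(|Q_\alpha(z)|-\operatorname{Re}Q_\alpha(z)\big)}\longrightarrow\pi\rho_\alpha(t)\qquad(\epsilon\downarrow0).
\]
The left side is at most $C(1+|t|+|t-x|^{-1/2})$ for $\epsilon\le1$. Stieltjes inversion and dominated convergence give $d\mu=\rho_\alpha\,dt$. As $\mu$ has no atom at $x$, its masses on the two sides are $c$ and $1-c$. This proves existence, and uniqueness gives convergence of the whole sequence.

Being monotone on $[0,1]$, $\alpha(c)$ is bounded, so for some $C$ independent of $c$
\begin{equation}
\rho_{\alpha(c)}(t)\le C|t-x|^{-1/2}\,\mathbf 1_{|t|\le C}.
\label{eq:dom}
\end{equation}
We may therefore pass to the limit in \eqref{eq:mass}, and uniqueness gives continuity. Finally, $\alpha=0$ solves \eqref{eq:mass} for $c=\cs$.
\end{proof}

\subsection{Determining the effective potential on each side of the barrier}

From now on $\alpha=\alpha(c)$. The potential felt by one eigenvalue, and its minima on the two sides of the barrier, are
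\[
V_c(t)=\frac{t^2}2-\int\log|t-s|\,\rho_\alpha(s)\,ds,\qquad \ell(c)=\min_{t\le x}V_c(t),\qquad r(c)=\min_{t\ge x}V_c(t).
\]
By \eqref{eq:dom}, $\rho_{\alpha(c)}$ is continuous in $c$ as an element of $L^{3/2}$. H\"older's inequality then shows that $V_c(t)$ is jointly continuous. Moreover $V_c(t)=t^2/2-\log|t|+o(1)$ as $|t|\to\infty$, uniformly in $c$, so $\ell$ and $r$ are continuous. We call $c$ \emph{generic} if $c\notin\{0,\cs,1\}$.

\begin{lemma}\label{lem:pot}
For all $c\in[0,1]$ the roots of $P_3$ are real, and
\begin{equation}
\ell(c)-r(c)=A(c),\qquad V_c(t)=r(c)+\int_{\lambda_+}^t\sqrt{Q_\alpha}\quad(t\ge\lambda_+).
\label{eq:pot}
\end{equation}
For $c\ne\cs$, $A(c)$ is nonzero and has the sign of $c-\cs$. For generic $c$, at the points where $\rho_\alpha>0$, $V_c$ equals $\ell(c)$ to the left of $x$ and $r(c)$ to the right.
\end{lemma}

\begin{proof}
On an interval where $Q_\alpha<0$, \eqref{eq:res} shows that $\operatorname{Re}(z-S(z))\to0$ locally uniformly as $\operatorname{Im}z\downarrow0$. Hence $V_c$ is constant there. Off the support of $\rho_\alpha$ we have $V_c'=t-S$, so $(V_c')^2=Q_\alpha$ and $V_c''=1-S'>0$.

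Let $\cs<c<1$, so that $\alpha<0$. Then $Q_\alpha$ tends to $-\infty$ as $t\uparrow x$, and to $+\infty$ as $t\downarrow x$ and as $|t|\to\infty$. It is negative somewhere to the right of $x$, because $c<1$. This locates all three roots, $\lambda_-<x<\lambda_0<\lambda_+$, and the support is $[\lambda_-,x]\cup[\lambda_0,\lambda_+]$. Each of the three complementary intervals has a root as an endpoint, and $V_c'\to0$ there. By convexity, $V_c$ increases away from that root at rate $\sqrt{Q_\alpha}$. So the two minima are attained on the two bands, and $\ell-r=V_c(x)-V_c(\lambda_0)=A(c)$.

For $0<c<\cs$ the same argument gives $\lambda_-<\lambda_0<x<\lambda_+$, the support $[\lambda_-,\lambda_0]\cup[x,\lambda_+]$, and $\ell-r=V_c(\lambda_0)-V_c(x)=A(c)$.

The reality of the roots and \eqref{eq:pot} extend to all $c$ by continuity. For $c\neq\cs$ we have $P_3(x)=-2\alpha\ne0$, so $\lambda_0\ne x$. Thus $\lambda_0-x$, and with it $A(c)$, has the sign of $c-\cs$ even when $c$ is $0$ or $1$.
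\end{proof}

\subsection{Moving one eigenvalue across the barrier}

Let $0\le k<N$. The regions $D_k$ and $D_{k+1}$ differ only in the side on which $\lambda_{k+1}$ lies. Given the other eigenvalues, its weight and the total weights of the two sides are
\[
w(t)=e^{-\beta Nt^2/2}\prod_{j\ne k+1}|t-\lambda_j|^\beta,\qquad W_L=\int_{-\infty}^xw,\qquad W_R=\int_x^\infty w .
\]
Integrating over $\lambda_{k+1}$ first, we obtain the identity on which the proof rests:
\begin{equation}
\av{\frac{W_L}{W_R}}_k=\frac{\Prob[D_{k+1}]}{\Prob[D_k]}=\av{\frac{W_R}{W_L}}_{k+1}^{-1}.
\label{eq:move}
\end{equation}

\begin{lemma}\label{lem:lap}
Along any $c$-regular sequence, and for any choice of the omitted eigenvalue, $W_L=e^{-\beta N[\ell(c)+o(1)]}$ and $W_R=e^{-\beta N[r(c)+o(1)]}$.
\end{lemma}

\begin{proof}
We treat $W_L$; the proof for $W_R$ is the same. Write $w=e^{-\beta NU_N}$, where
\[
U_N(t)=\frac{t^2}2-\int\log|t-s|\,d\nu_N(s),\qquad \nu_N=\mu_N-\frac1N\delta_{\lambda_{k+1}}.
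\]
By Lemma~\ref{lem:dens} and the bound on $m_2$, $\int g\,d\nu_N\to\int g\rho_\alpha$ for continuous $g$ of at most linear growth.

For a bounded interval $J\subset(-\infty,x)$, Jensen's inequality gives
\[
W_L\ge|J|\exp\Big(-\frac{\beta N}{|J|}\int_JU_N\Big).
\]
Here $\int_JU_N\to\int_JV_c$, as we see by taking $g(s)=\int_J\log|t-s|\,dt$. Shrinking $J$ to a minimum point of $V_c$ on $(-\infty,x]$ proves the lower bound.

For the upper bound, $\log|t-s|\le|t|+|s|$ gives $U_N(t)\ge t^2/2-|t|-C$. Hence, for a large fixed $T$, the region $|t|>T$ contributes $O(e^{-\beta N\ell(c)})$. Define $U_N^\epsilon$ and $V_c^\epsilon$ by replacing $|t-s|$ with $|t+\mathrm i\epsilon-s|$. On $[-T,x]$ we have $U_N\ge U_N^\epsilon$, and $U_N^\epsilon\to V_c^\epsilon$ uniformly, by equicontinuity. Also $V_c^\epsilon\uparrow V_c$ uniformly as $\epsilon\downarrow0$, by Dini's theorem. So $U_N\ge\ell(c)-o(1)$ on $[-T,x]$.
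\end{proof}

We can now prove \eqref{eq:ratio}. Let $k/N\to c$, possibly along a subsequence of sizes. By Markov's inequality, the event $X_N\le2C_0$ has probability at least $\frac12$ in each of the two averages in \eqref{eq:move}. On this event $W_L/W_R=e^{-\beta N[A(c)+o(1)]}$ uniformly, since a sequence of exceptions would be $c$-regular and would contradict Lemmas~\ref{lem:pot} and~\ref{lem:lap}. Discarding the complementary event in both averages gives
\[
\tfrac12\,e^{-\beta N[A(c)+o(1)]}\le\frac{\Prob[D_{k+1}]}{\Prob[D_k]}\le2\,e^{-\beta N[A(c)+o(1)]}.
\]
The middle term differs from $p_{k+1}/p_k$ by a factor between $1/N$ and $N$. As $[0,1]$ is compact and $A=\ell-r$ is continuous, \eqref{eq:ratio} follows uniformly in $k$.

Similarly, $X_N\le M$ has conditional probability at least $1-C_0/M$ for every $M$. Together with Lemma~\ref{lem:dens}, this proves the last assertion of (a).

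\subsection{Rewriting the rate function in closed form}

To prove (b) we show that a primitive of $A$ is the energy
\[
\mathcal E(c)=\frac12\int t^2\rho_\alpha-\frac12\iint\log|t-s|\,\rho_\alpha(t)\rho_\alpha(s)\,dt\,ds=\frac14\int t^2\rho_\alpha+\frac12\int V_c\,\rho_\alpha ,
\]
which is continuous in $c$. By the symmetry of the kernel,
\[
\mathcal E(c')-\mathcal E(c)=\int\frac{V_c+V_{c'}}2\,\big(\rho_{\alpha(c')}-\rho_{\alpha(c)}\big).
\]
Let $c$ be generic and $c'\to c$. Wherever one of the two densities is positive, Lemma~\ref{lem:pot} and joint continuity show that the first factor is uniformly $\ell(c)+o(1)$ to the left of $x$ and $r(c)+o(1)$ to the right. The second factor has constant sign on each side, with integrals $c'-c$ and $c-c'$. Hence $\mathcal E'(c)=\ell(c)-r(c)=A(c)$, and $\Psi(c,x)=\mathcal E(c)-\mathcal E(\cs)$ on $[0,1]$.

Comparing the coefficients of $z^{-2}$ in \eqref{eq:res} at infinity gives $\int t^2\rho_\alpha=\frac12+\alpha x$. Therefore, for generic $c$ and then by continuity for all $c$,
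\begin{equation}
2\mathcal E(c)=\frac12\Big(\frac12+\alpha x\Big)+c\,\ell(c)+(1-c)\,r(c),
\label{eq:energy}
\end{equation}
and the last two terms equal $r(c)+cA(c)$. We have $\lambda_+>0$, since the pairwise products of the roots sum to $-2$. Letting $t\to\infty$ in \eqref{eq:pot} gives
\[
r(c)=\frac{\lambda_+^2}2-\log\lambda_++\int_{\lambda_+}^\infty\Big(t-\sqrt{Q_\alpha(t)}-\frac1t\Big)dt .
\]

It remains to find $\mathcal E(\cs)$. Whenever the support is a single interval $[a-h,a+h]$ on which $V_c$ is constant, we can average $V_c(a+h\cos\theta)$ over $\theta\in[0,\pi]$. The classical integral $\frac1\pi\int_0^\pi\log|h\cos\theta-s|\,d\theta=\log(h/2)$, valid for $|s|\le h$, shows that the constant is
\begin{equation}
\frac{a^2}2+\frac{h^2}4-\log\frac h2 .
\label{eq:onecut}
\end{equation}
For the semicircle $a=0$ and $h=\sqrt2$, so $2\mathcal E(\cs)=\frac14+\frac12(1+\log2)=(3+2\log2)/4$. This proves \eqref{eq:closed}.

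\section{Distribution of the SIN and of the $k$-th eigenvalue}
\label{sec:tail}

Since $A$ is uniformly continuous, summing \eqref{eq:ratio} gives, uniformly in $j$ and $k$,
\begin{equation}
\log p_k=\log p_j-\beta N^2\big[\Psi(k/N,x)-\Psi(j/N,x)\big]+|k-j|\,o(N).
\label{eq:sum}
\end{equation}
By Lemma~\ref{lem:pot}, $\Psi(\cdot,x)$ decreases on $[0,\cs]$, vanishes at $\cs$ and increases on $[\cs,1]$. Taking $j=\lfloor N\cs\rfloor$ and using $p_j\le1$ gives the upper bound in \eqref{eq:ldp}. Taking $j$ with $p_j\ge1/(N+1)$ and using $\Psi\ge0$ gives the lower bound. This completes (a).

For the ordered eigenvalues we have
\[
\Prob[\lambda_{(k)}\le x]=\Prob[\Nx\ge k]=\sum_{j\ge k}p_j,\qquad \Prob[\lambda_{(k)}>x]=\sum_{j<k}p_j .
\]
Each sum is within a factor $N$ of its largest term, so (c) follows from \eqref{eq:ldp} and the monotonicity of $\Psi$ on each side of $\cs$.

\section{The two tails of the extreme eigenvalues}
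\label{sec:ext}

Let $x<-\sqrt2$, so that $\cs=0$. At $c=0$ we have $\alpha=0$, and the roots are $x<-\sqrt2<\sqrt2$. Thus
\[
A(0)=\int_x^{-\sqrt2}\sqrt{t^2-2}\,dt=\Psi_-(x)>0 .
\]
By Lemma~\ref{lem:pot} and continuity, $A\ge\gamma$ on $[0,1]$ for some $\gamma>0$. Then \eqref{eq:ratio} gives $p_{k+1}/p_k\le e^{-\beta N\gamma/2}$ for all $k$ once $N$ is large. Consequently $\sum_{j\ge k}p_j=p_k(1+o(1))$ uniformly in $k$, and in particular $p_0\to1$. Now take $j=0$ in \eqref{eq:sum}. The error is $o(Nk)$, while $N^2\Psi(k/N,x)\ge\gamma Nk$. This proves \eqref{eq:allk}. The case $k=1$ is the left tail of $\lambda_{(1)}$, because $N\Psi(1/N,x)\to A(0)$.

Let $x>-\sqrt2$. Since $\Prob[\lambda_{(1)}>x]=p_0$, we only have to compute $\Psi(0,x)$. Letting $c\downarrow0$ in the proof of Lemma~\ref{lem:pot}, the left band loses all its mass, so $\lambda_-=\lambda_0=b<x<\lambda_+$. The double root $b$ is the smaller zero of $P_3'$, that is $b=(x-R)/3$. The roots sum to $x$, so the support is $[x,x-2b]$. From $P_3(b)=0$, and from \eqref{eq:onecut} with $a=x-b$ and $h=-b$, we get
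\[
\alpha=\frac{18x-x^3+R^3}{27},\qquad r(0)=\frac{2x^2+xR+3}6-\log\frac{R-x}6 .
\]
Substituting in $2\Psi(0,x)=\frac14+\frac12\alpha x+r(0)-\frac14(3+2\log2)$ gives $\Psi_+(x)$. The theorem is proved. \qed

\section{The rate function near the line $c=\cs(x)$ in the bulk}
\label{sec:bulk}

The logarithmic singularity found in \cite{MNSV,PC} can be read off from $A$. Let $|x|<\sqrt2$, put $\sigma=\sqrt{2-x^2}$, and let $\alpha\to0$. Then $\lambda_0-x\sim-2\alpha/\sigma^2$. At $t=x+u(\lambda_0-x)$, $0<u<1$, we have $Q_\alpha=(\sigma^2+o(1))(1-u)/u$. Hence $A\sim-\pi\alpha/\sigma$.

Next, $\delta c=c-\cs=\int_0^\infty(\rho_\alpha-\rho_0)(x-u)\,du$. Fix a large $K$ and a small $\eta>0$. The range $u<K|\alpha|$ contributes $O(\alpha)$. So does the range $u>\eta$, because the supports are bounded and $|\sqrt{(y+d)_+}-\sqrt{y_+}|\le|d|/\sqrt{|y|}$. In between, the integrand is $-\alpha/(\pi\sigma u)+O(|\alpha|+\alpha^2/u^2)$. Therefore
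\[
\delta c=-\frac{\alpha}{\pi\sigma}\log\frac1{|\alpha|}+O(\alpha),\qquad
A\sim\frac{\pi^2\,\delta c}{\log(1/|\delta c|)},\qquad
\Psi\sim\frac{\pi^2(\delta c)^2}{2\log(1/|\delta c|)} .
\]
These estimates are locally uniform in $x\in(-\sqrt2,\sqrt2)$. Since $\cs'(x)=\sigma/\pi$, they also give, as $\delta x\to0$,
\[
\Psi(\cs(x),x+\delta x)\sim\frac{(2-x^2)(\delta x)^2}{2\log(1/|\delta x|)} .
\]
In \cite{PC} the last denominator is printed with $4$ in place of $2$; the value $2$ is the one consistent with the variance stated there. That paper also uses these expansions formally to recover the known Gaussian fluctuations \cite{Gus,OR}. Those lie below the precision of \eqref{eq:ldp}, and we do not reprove them.

\section{Summary and future work}
\label{sec:sum}

For fixed $\beta$ and $x$, we have shown that moving one more eigenvalue to the left of the barrier multiplies the probability by $e^{-\beta N[A(k/N)+o(1)]}$, whatever the number $k$ already there. The rate function of \cite{PC}, the large deviations of the ordered eigenvalues and both tails of the extreme ones all follow by summation.

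The Gaussian weight matters mainly because the equation for the resolvent has a single unknown, on which the density depends monotonically. It would be interesting to find a substitute for this monotonicity for other potentials or for several barriers. A quantitative form of Lemma~\ref{lem:lap} might also give access to moderate deviations in the bulk.

\appendix
\section{Exact expressions in terms of elliptic integrals}

Let $c$ be generic. By \eqref{eq:energy}, $\Psi$ is determined by $\alpha$, $c$, $\ell=V_c(\lambda_-)$ and $r=V_c(\lambda_+)$. In \cite{PC} the corresponding integrals are reduced case by case using the tables \cite{BF}. Here one primitive gives them all, in a different parametrisation. With $\Delta=\sqrt{1-m\sin^2\varphi}$, let
\[
F(\varphi)=\int_0^\varphi\frac{d\varphi}\Delta,\qquad E(\varphi)=\int_0^\varphi\Delta\,d\varphi,\qquad \Pi(\varphi,n)=\int_0^\varphi\frac{d\varphi}{(1-n\sin^2\varphi)\Delta}.
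\]
For an ordering $(e_1,e_2,e_3)$ of the roots of $P_3$, chosen below, put
\[
h=e_1-x,\qquad n=\frac{e_2-e_1}{e_2-x},\qquad m=n\,\frac{e_3-x}{e_3-e_1},\qquad \tau=\frac{|h|}{\sqrt{|(e_2-x)(e_3-e_1)|}} .
\]
Write $Q=Q_\alpha$. Under the substitution $t-x=h/(1-n\sin^2\varphi)$ we have
\[
\cos^2\varphi=\frac{h\,(e_2-t)}{(t-x)(e_2-e_1)},\qquad \Delta^2=\frac{h\,(e_3-t)}{(t-x)(e_3-e_1)},\qquad
\frac{|dt|}{\sqrt{|Q|}}=\frac{2\tau\,d\varphi}{(1-n\sin^2\varphi)\Delta}.
\]
Direct differentiation gives
\[
2\sqrt{|Q|}=\big(t\sqrt{|Q|}\big)'-\frac{\sgn Q}{\sqrt{|Q|}}\Big[2+\frac{3\alpha}{t-x}+\frac{\alpha x}{(t-x)^2}\Big].
\]
Hence, on the range of the substitution,
\begin{equation}
\Big|\int_{e_1}^t\sqrt{|Q|}\,\Big|=\frac{\sgn(t-e_1)}2\,t\sqrt{|Q(t)|}-2\tau\,\sgn(Q)\,\big[\Pi(\varphi,n)+B(\varphi)\big],
\label{eq:prim}
\end{equation}
where
\[
B=\frac{3\alpha}{2h}F+\frac{\alpha x}{2h^2}\Big[F-\frac nm(F-E)\Big].
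\]

\subsection{The fraction $c$}
Take $e_1=\lambda_0$, and let $e_2$ be the other end of its band: $e_2=\lambda_+$ if $c>\cs$, and $e_2=\lambda_-$ if $c<\cs$. Then $0<m<n<1$, and \eqref{eq:prim} at $\varphi=\pi/2$ gives
\[
\frac{2\tau}\pi\big[\Pi(\pi/2,n)+B(\pi/2)\big]=
\begin{cases}1-c,&c>\cs,\\ c,&c<\cs.\end{cases}
\]

\subsection{The constants $\ell$ and $r$}
Take $(e_1,e_2,e_3)=(\lambda_\pm,\lambda_\mp,\lambda_0)$. Then $m<1<n$, where $m$ may be negative, and $\tau^2=(n-1)(1-m/n)$. The limit $t\to\pm\infty$ corresponds to $\varphi\uparrow\theta=\arcsin n^{-1/2}$. With $u=\tau\tan\varphi/\Delta$, the classical identity
\[
2\tau\big[\Pi(\varphi,n)+\Pi(\varphi,m/n)-F(\varphi)\big]=\log\frac{(1+u)^2}{1-u^2}
\]
is checked by differentiation. Using $e_1+e_2+e_3=x$, we find in this limit
\[
1-u^2=\frac{(1-n\sin^2\varphi)(1-\frac mn\sin^2\varphi)}{\Delta^2\cos^2\varphi}\sim\frac{2e_1}t .
\]
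Now insert \eqref{eq:prim} in $V_c(e_1)=V_c(t)-|\int_{e_1}^t\sqrt Q|$. Since $V_c(t)-\frac12|t|\sqrt{Q(t)}=\frac12-\log|t|+o(1)$, the divergent logarithms cancel and
\[
V_c(\lambda_\pm)=\frac12+\log\frac2{|\lambda_\pm|}+2\tau\big[F(\theta)-\Pi(\theta,m/n)+B(\theta)\big].
\]

\end{document}
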